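\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A sharp eigenvalue matching theorem for the randomized FEAST algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized FEAST algorithm of Yin extracts eigenvalues of a pencil $zB-A$ from a right subspace by testing against a random left subspace. It reproduces the target eigenvalues with their multiplicities when the right subspace is exact. Later error bounds for inexact subspaces treat one simple eigenvalue at a time. We prove a non-asymptotic theorem for all the target eigenvalues at once. Suppose that the right subspace contains an approximate deflating subspace of dimension $s$ with residual $E$, that $B$ is injective on the right subspace, and that the left subspace is spanned by an independent complex Gaussian matrix. For $r>\|E\|_F$, pair the $s$ approximate eigenvalues one-to-one with Ritz values in the same components of the $r$-pseudospectrum. The best pairing leaves at most $s\|E\|_F^2/r^2$ of them without a partner, on average. The eigenvalues may be clustered or defective, and the bound does not depend on the size of the pencil or of the right subspace. It is sharp for every $s$, and no distribution of left subspaces that is independent of the problem satisfies a better one. We also obtain matching bounds without any spectral gap for diagonalizable pencils with nonsingular $B$, and a weaker bound for real random matrices with independent centered entries of bounded variance and density. The main tool is a form of Rouch\'e's theorem that needs only averaged boundary estimates and produces a one-to-one matching.
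\end{abstract}

\section{Introduction}
In stability analysis, resonance computations and model reduction, one often needs every eigenvalue of a large non-Hermitian problem in some region of the complex plane. An inaccurate eigenpair is exposed by its residual. A missing eigenvalue, or a missing copy of a multiple one, leaves no such trace. It is therefore important to know when an eigensolver returns a complete list.

We study this question for the generalized eigenvalue problem
\begin{equation}\label{eq:gep}
A{\bf x}=\lambda B{\bf x},\qquad A,B\in\C^{n\times n}.
\end{equation}
Contour-integral eigensolvers, such as the Sakurai--Sugiura method \cite{SS} and FEAST \cite{Polizzi,KPT}, look for the $s$ eigenvalues inside a curve $\Gamma$. FEAST uses quadrature to build a right subspace of dimension $t\ge s$, and then projects (\ref{eq:gep}) onto it. The BFEAST algorithm \cite{YCY} takes the image of this subspace under $B$ as the left subspace. The randomized algorithm RFEAST of Yin \cite{Yin} takes the span of a random matrix.

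Yin proved that a random left subspace recovers all $s$ eigenvalues, with their multiplicities, if $t=s$ and the right subspace is exact. In practice the subspace is inexact and has $t-s$ further directions, which produce spurious Ritz values. For this case the analysis in \cite{Yin} concerns the subspace and the residuals of the exact eigenpairs, and it does not locate the computed eigenvalues. The distinction matters. Under orthogonal projection, a subspace error $\epsilon$ can cause an eigenvalue error of order $\epsilon^{1/t}$ \cite{JS,Shao}. The open problem list \cite[\S3.3]{Simons} asks, for orthogonal projection, when a whole group of eigenvalues is approximated regardless of the extra directions.

The closest earlier result is due to Shao \cite{Shao}. For one simple eigenvalue and a sufficiently accurate subspace, he showed that a complex Gaussian left subspace gives, with high probability, a Ritz pair whose error is linear in the subspace error. Zhou and Tisseur \cite{ZT} determined the first-order effect of Gaussian sketching \cite{NT} on a simple Ritz value. For Hermitian Arnoldi they also localized one sketched Ritz value by the classical Rouch\'e theorem. Kressner and Plestenjak \cite{KP} analysed the condition numbers of simple eigenvalues of randomly projected singular pencils. In complex analysis, lower bounds for the probability that a random subspace meets an analytic set at least once go back to Alexander \cite{Alexander}. A result about one eigenvalue cannot simply be applied $s$ times, because the same Ritz value might then serve a whole cluster.

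In this work we match eigenvalues and Ritz values one-to-one, as Kahan's residual theorem does for Hermitian matrices \cite[\S11.5]{Parlett}. Suppose that the right subspace contains the columns of an orthonormal $n\times s$ matrix $X$. Let $\Lambda$ be any $s\times s$ matrix, with eigenvalues $\lambda_1,\ldots,\lambda_s$, and put $E=AX-BX\Lambda$. Let $L$ be the number of $\lambda_i$ that remain without a partner when each must be paired with its own Ritz value in its own component of the $r$-pseudospectrum. If $r>\|E\|_F$, these components are bounded, and the left subspace is complex Gaussian, we prove that
\begin{equation}\label{eq:intro}
\Ex L\le s\,\frac{\|E\|_F^2}{r^2}.
\end{equation}
Neither $n$ nor $t$ appears, and nothing is assumed about Jordan structure or about the distances between eigenvalues. The bound is sharp for every $s$, even if the Gaussian distribution is replaced by any other that is independent of the problem.

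Inequality (\ref{eq:intro}) is a special case of our main result, Theorem \ref{thm:main}, which holds for holomorphic matrix functions and allows overlapping neighbourhoods whose boundaries cut through the spectrum. For a diagonalizable pencil with nonsingular $B$, whose diagonalizing transformation has condition number $\kappa$, that theorem gives a one-to-one matching with all errors at most
\[
5\kappa\|E\|_F\sqrt{(s/\delta)\log(2n/\delta)}
\]
with probability at least $1-\delta$, however densely the spectrum is packed. We also treat real left subspaces with independent centered entries of bounded variance and density. For these the bound is weaker and depends on $t$.

Section 2 reviews RFEAST and defines the quantity $L$. Section 3 proves the deterministic inequality on which the paper rests. Section 4 derives the matching theorems and applies them to the convergence of RFEAST. Section 5 gives examples that prove sharpness and compare RFEAST with BFEAST.

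We write $X^*$, $X^+$, $\sigma_{\min}(X)$, $\|X\|_2$ and $\|X\|_F$ for the conjugate transpose, pseudoinverse, smallest singular value, spectral norm and Frobenius norm of $X$. A matrix is orthonormal if its columns are. A \emph{Gaussian} matrix has independent standard complex normal entries. We put $a_+=\max(a,0)$ and $\log^+a=(\log a)_+$. A domain is a connected open subset of $\C$. Arithmetic is exact throughout.

\section{The randomized FEAST algorithm}
Let $zB-A$ be regular, with no eigenvalue on the simple closed curve $\Gamma$ and with $s\ge1$ eigenvalues inside it, counted with algebraic multiplicity. By the Weierstrass canonical form, there are an orthonormal $X_*\in\C^{n\times s}$ and a matrix $\Lambda_*\in\C^{s\times s}$ having these eigenvalues such that $AX_*=BX_*\Lambda_*$. A quadrature rule with nodes $z_j\in\Gamma$ and weights $\omega_j$ defines
\[
\Phi=\frac{1}{2\pi\sqrt{-1}}\sum_{j}\omega_j(z_jB-A)^{-1}B,\qquad
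\tilde f(z)=\frac{1}{2\pi\sqrt{-1}}\sum_{j}\frac{\omega_j}{z_j-z}.
\]
Since $(z_jB-A)X_*=BX_*(z_jI-\Lambda_*)$, we have
\begin{equation}\label{eq:filter}
\Phi X_*=X_*\tilde f(\Lambda_*).
\end{equation}
The method of \cite{Yin} combines subspace iteration with $\Phi$ and a random projection.

\begin{algorithm}\label{alg}
Input $A$, $B$, $\Gamma$, a quadrature rule, a tolerance, and a random $n\times t$ matrix $Y$ with $t\ge s$. The function ``{\sc RFEAST}'' returns approximate eigenpairs of (\ref{eq:gep}) inside $\Gamma$.
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>1.\>Set $U^{(0)}=Y$. For $k=1,2,\ldots$\\
\>2.\>\>Compute an orthonormal basis $U^{(k)}$ of ${\rm span}\{\Phi U^{(k-1)}\}$.\\
\>3.\>\>Draw an $n\times t$ random matrix $R$, independent of $Y$.\\
\>4.\>\>Solve $R^*AU^{(k)}{\bf y}=\theta R^*BU^{(k)}{\bf y}$ for the Ritz pairs $(\theta,U^{(k)}{\bf y})$.\\
\>5.\>\>Stop if $s$ Ritz pairs inside $\Gamma$ have residuals below the tolerance.\\
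\>6.\>End.
\end{tabbing}

\begin{theorem}[\cite{Yin}]\label{thm:yin}
Let the columns of $U\in\C^{n\times s}$ be a basis of ${\rm span}\{X_*\}$, and let the $n\times s$ matrix $R$ have i.i.d.\ entries with a continuous distribution. Then, with probability one, the eigenvalues of $R^*(zB-A)U$ are those of $\Lambda_*$, with the same multiplicities.
\end{theorem}

To extend this theorem to inexact subspaces we need a way to count missing eigenvalues.

\begin{definition}\label{def:loss}
Let $K_1,\ldots,K_s$ be subsets of a domain $\Omega$, and let $g\not\equiv0$ be holomorphic on $\Omega$. An \emph{assignment} for $g$ is a family $(\theta_i)_{i\in I}$, with $I\subset\{1,\ldots,s\}$ and $\theta_i\in K_i$, such that $\prod_{i\in I}(z-\theta_i)$ divides $g$. The \emph{loss} of $g$ with respect to $K_1,\ldots,K_s$ is $L=s-\max|I|$, the maximum being over all assignments. For $g\equiv0$ we put $L=s$.
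\end{definition}

For $g(z)=\det(R^*(zB-A)U)$, the statement $L=0$ means that a Ritz value can be chosen in every $K_i$ without using any of them more often than its multiplicity. The sets $K_i$ may overlap or coincide. Since $L$ is a nonnegative integer, $\Pr(L>0)\le\Ex L$.

\section{A Rouch\'e theorem with matching}
The matrix form of Rouch\'e's theorem \cite{GS} requires a perturbation to be small at every point of a contour. A spurious Ritz value near the contour can destroy this property. In this section we show that an estimate in the mean is enough.

We use standard facts from potential theory, all of which are in \cite{Ransford}. Call a domain $D$ \emph{admissible} in $\Omega$ if it is bounded, $\overline D\subset\Omega$, and $D$ is regular for the Dirichlet problem. Regularity holds, for example, if $D$ is bounded by finitely many Jordan curves. The harmonic measure $\mu_{D,z}$ is the probability measure on $\partial D$ that gives the value at $z\in D$ of the solution of the Dirichlet problem. It has no atoms, and for a disk centered at $z$ it is uniform on the circle.

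\begin{theorem}\label{thm:rouche}
Let $P,\widetilde P:\Omega\to\C^{t\times t}$ be holomorphic on a domain $\Omega$. Suppose that $\det P\not\equiv0$ and that $\prod_{i=1}^s(z-\lambda_i)$ divides $\det\widetilde P$. Let $D_i\ni\lambda_i$ be admissible domains, let $\mu_i=\mu_{D_i,\lambda_i}$, and let $L$ be the loss of $\det P$ with respect to $\overline D_1,\ldots,\overline D_s$. Let $h\ge0$ be continuous and subharmonic on $\C$, with $h(1)=1$. Where $\det P(z)\ne0$, define
\[
Z(z)=I-P(z)^{-1}\widetilde P(z),\qquad
\hat h(z)=\max\{h(v): v\mbox{ is an eigenvalue of }Z(z)\},
\]
and put $\hat h(z)=0$ elsewhere. Then
\begin{equation}\label{eq:rouche}
L\le\sum_{i=1}^s\int_{\partial D_i}\hat h\,d\mu_i .
\end{equation}
\end{theorem}

The proof joins $\widetilde P$ to $P$ through a complex parameter, and shows that a certain maximum over assignments is subharmonic in that parameter. Subharmonicity of maxima over roots is familiar from the theory of analytic multifunctions \cite{Aupetit}. Here the maximum also keeps track of which root belongs to which $\lambda_i$.

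\begin{proof}
We may assume that the integrals are finite. Put $m=s-L$ and
\[
q_v(z)=\det\big((v-1)P(z)+\widetilde P(z)\big),\qquad v\in\C .
\]
Where $\det P(z)\ne0$ we have $q_v(z)=\det P(z)\det(vI-Z(z))$. Hence $V_0=\{v:q_v\equiv0\}$ has at most $t$ points. If $1\in V_0$, then $\hat h\ge1$ at all but finitely many points of each $\partial D_i$, and (\ref{eq:rouche}) is trivial. So assume $1\notin V_0$.

Assignments are taken with respect to the sets $\overline D_i$. We call one \emph{interior} if $\theta_i\in D_i$ for all $i\in I$. By Hurwitz's theorem, if $g_k\to g\not\equiv0$ locally uniformly, then any limit of assignments for $g_k$ with a fixed index set is an assignment for $g$. Now $v^{-t}q_v\to\det P$ as $v\to\infty$, and the sets $\overline D_i$ are compact. Therefore
\begin{equation}\label{eq:large}
\mbox{for large $|v|$, every assignment for $q_v$ has $|I|\le m$.}
\end{equation}

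\emph{Step 1: harmonic majorants.} Fix $\epsilon>0$. For $z\in D_i$ let
\[
H_i(z)=\int_{\partial D_i}\hat h\,d\mu_{D_i,z}
+\epsilon\sum_{\zeta\in\partial D_i,\ \det P(\zeta)=0}\log\frac{{\rm diam}\,D_i}{|z-\zeta|}.
\]
The function $\hat h$ is nonnegative and lower semicontinuous, so on $\partial D_i$ it is an increasing limit of nonnegative continuous functions. By Harnack's theorem, $H_i$ is harmonic and nonnegative on $D_i$. By regularity of $D_i$, its lower limit at $\zeta\in\partial D_i$ is at least $\hat h(\zeta)$. That lower limit is $+\infty$ if $\det P(\zeta)=0$. In both cases,
\begin{equation}\label{eq:bdry}
\liminf_{z\to\zeta}H_i(z)\ge h(v)\qquad\mbox{if }\zeta\in\partial D_i\mbox{ and }q_v(\zeta)=0 .
\end{equation}
For $v\notin V_0$ define
\begin{equation}\label{eq:psi}
\Psi(v)=\max\Big\{(|I|-m)_+\,h(v)-\sum_{i\in I}H_i(\theta_i)\Big\},
\end{equation}
where the maximum is over the finitely many interior assignments for $q_v$, including the empty one. Then $0\le\Psi\le sh$, and $\Psi(v)=0$ for large $|v|$ by (\ref{eq:large}).

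\emph{Step 2: $\Psi$ is upper semicontinuous.} Let $v_k\to v\notin V_0$. After passing to a subsequence along which $\Psi(v_k)$ tends to its upper limit, we may assume that the maximizing assignments have the same index set $I$ and converge to an assignment $(\theta_i)_{i\in I}$ for $q_v$. Let $I'=\{i\in I:\theta_i\in D_i\}$. By (\ref{eq:bdry}) and $h\ge0$,
\begin{align*}
\lim_k\Psi(v_k)&\le\big[(|I|-m)_+-|I\setminus I'|\big]h(v)-\sum_{i\in I'}H_i(\theta_i)\\
&\le(|I'|-m)_+\,h(v)-\sum_{i\in I'}H_i(\theta_i)\le\Psi(v).
\end{align*}

\emph{Step 3: $\Psi$ has the local submean property.} Let $v_0\notin V_0$, and let $(\theta_i)_{i\in I}$ attain the maximum at $v_0$. Let $\theta$ be one of these points, and let $p$ be its order as a zero of $q_{v_0}$. By the Weierstrass preparation theorem and Puiseux's theorem, there is an integer $N\ge1$ such that, for $(z,\xi)$ near $(\theta,0)$, the function $q_{v_0+\xi^N}(z)$ is a nonvanishing multiple of $\prod_{j=1}^p(z-a_j(\xi))$. Here the $a_j$ are holomorphic and $a_j(0)=\theta$. One $N$ can be used for all the points $\theta$.

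At most $p$ indices $i$ have $\theta_i=\theta$, so we can give each of them a different $j$. This yields holomorphic functions $\theta_i(\xi)$, with $\theta_i(0)=\theta_i$, that form an interior assignment for $q_{v_0+\xi^N}$ when $\xi$ is small. Hence
\[
\Psi(v_0+\xi^N)\ge(|I|-m)_+\,h(v_0+\xi^N)-\sum_{i\in I}H_i(\theta_i(\xi)),
\]
with equality at $\xi=0$. The right side is subharmonic in $\xi$. Averaging over a small circle $|\xi|=\rho$ shows that the mean of $\Psi$ over $|v-v_0|=\rho^N$ is at least $\Psi(v_0)$.

\emph{Step 4: conclusion.} The function $\Psi$ is bounded and subharmonic on $\C\setminus V_0$, so it extends subharmonically across the finite set $V_0$. It vanishes near infinity, and the maximum principle gives $\Psi(1)\le0$. Since $(\lambda_i)_{i=1}^s$ is an interior assignment for $q_1=\det\widetilde P$, we obtain $s-m\le\sum_iH_i(\lambda_i)$. Letting $\epsilon\to0$ proves (\ref{eq:rouche}).
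\end{proof}

The measures $\mu_i$ depend only on the points $\lambda_i$ and the domains $D_i$. If $P$ and $\widetilde P$ are random, it therefore suffices to know the distribution of $Z(z)$ at one fixed point $z$ at a time.

\section{Matching theorems for random left subspaces}
We first prove the main theorem for tall holomorphic matrix functions. We then specialize it to (\ref{eq:gep}) and analyse the convergence of Algorithm \ref{alg}.

\subsection{The main theorem}
The two lemmas below supply the estimates at a fixed point. The first uses the logarithmic expectation of a Gaussian determinant, as is customary in the study of random zeros \cite{EK}.

\begin{lemma}\label{lem:gauss}
Let $Q,W\in\C^{n\times t}$ with $Q$ orthonormal, let $R\in\C^{n\times t}$ be Gaussian, and let $v_1,\ldots,v_t$ be the eigenvalues of $Z=(R^*Q)^{-1}R^*W$. Then
\begin{align}
\Ex\sum_j(2\re v_j-1)_+&\le\|W\|_F^2,\label{eq:g1}\\
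\Ex\sum_j\log^+(e|v_j|^2)&\le\log\det(I+eWW^*).\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
Write $Z=Q^*W+(R^*Q)^{-1}R^*(I-QQ^*)W$. The matrix $R^*(I-QQ^*)W$ is centered and independent of the Gaussian matrix $R^*Q$. The norm of each row of $(R^*Q)^{-1}$ is distributed as $1/|g|$ with $g$ standard complex normal. Hence $\Ex\|Z\|_2^{3/2}<\infty$ and $\Ex Z=Q^*W$.

Fix $w\in\C$ and put $Y_w=Q-wW$. Then $\det(I-wZ)=\det(R^*Y_w)/\det(R^*Q)$, and $R^*Y_w$ has the same distribution as $R^*Q\,(Y_w^*Y_w)^{1/2}$. Thus
\begin{equation}\label{eq:logdet}
\Ex\log|\det(I-wZ)|^2=\log\det(Y_w^*Y_w).
\end{equation}
Since $\log x\le x-1$, the right side is at most
\[
\|Y_w\|_F^2-t=|w|^2\|W\|_F^2-2\re\big(w\operatorname{tr}(Q^*W)\big).
\]
Together with $\Ex Z=Q^*W$, this gives
\begin{equation}\label{eq:kernel}
\Ex\sum_j\varphi(wv_j)\le|w|^2\|W\|_F^2,\qquad\mbox{where }\varphi(a)=\log|1-a|^2+2\re a .
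\end{equation}

Now take $w=w(y)=1/(\frac12+y\sqrt{-1})$ with $y$ real. For $a\in\C$ we have, as symmetric improper integrals,
\[
\int_{-\infty}^\infty\log|1-w(y)a|^2\,dy=2\pi\big(|\re a-\tfrac12|-\tfrac12\big),\qquad
\int_{-\infty}^\infty w(y)\,dy=\pi .
\]
Consequently
\begin{equation}\label{eq:rep}
\frac1{2\pi}\int_{-\infty}^\infty\varphi(w(y)a)\,dy=|\re a-\tfrac12|-\tfrac12+\re a=(2\re a-1)_+ .
\end{equation}
For $|y|\ge2(1+|a|)$ the integrand is $O(|a|^2/y^2)$. Over the remaining interval, the integral of its modulus is $O((1+|a|)\log(2+|a|))$. Since $\Ex\|Z\|_2^{3/2}<\infty$, Fubini's theorem allows us to integrate (\ref{eq:kernel}) in $y$. As $\int|w(y)|^2dy=2\pi$, the result is (\ref{eq:g1}).

By Jensen's formula, $\log^+(e|a|^2)$ is the mean of $\log|1-wa|^2$ over the circle $|w|=\sqrt e$. The left side of (\ref{eq:g2}) is therefore the mean of (\ref{eq:logdet}) over this circle. The mean of $Y_w^*Y_w$ is $I+eW^*W$, and $\log\det$ is concave. This proves (\ref{eq:g2}).
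\end{proof}

We say that a random matrix is \emph{of real type $K$} if its entries are real and independent, with mean $0$, variance at most $1$, and densities bounded by $K$. Real standard normal entries and entries uniform on $[-1,1]$ are examples.

\begin{lemma}\label{lem:real}
If $R$ is of real type $K$, and the other data are as in Lemma \ref{lem:gauss}, then $\Ex\max_j|v_j|^{1/2}\le5t\sqrt{K\|W\|_F}$.
\end{lemma}

\begin{proof}
Let ${\bf r}_j$ be the columns of $R$. We use the Ball--Rogozin bound, as stated in \cite[Theorem 1.2]{RV}: for a real unit vector ${\bf a}$, the density of ${\bf r}_j^*{\bf a}$ is at most $\sqrt2K$. A complex unit vector ${\bf a}$ has a real or imaginary part of norm at least $1/\sqrt2$, so $\Pr(|{\bf r}_j^*{\bf a}|\le x)\le4Kx$.

The matrix $R^*Q$ is almost surely nonsingular. The $j$th column of its inverse has norm $1/b_j$, where $b_j=|{\bf r}_j^*Q{\bf y}_j|$ and ${\bf y}_j$ is a unit vector annihilated by the other rows of $R^*Q$. We can choose ${\bf y}_j$ independently of ${\bf r}_j$. Hence $\Pr(b_j\le x)\le4Kx$ and $\Ex b_j^{-2/3}\le3(4K)^{2/3}$. Also, $a_j=\|{\bf r}_j^*W\|_2$ satisfies $\Ex a_j^2\le\|W\|_F^2$. Since $\|Z\|_2\le\sum_ja_j/b_j$, H\"older's inequality gives
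\[
\Ex\|Z\|_2^{1/2}\le\sum_j(\Ex a_j^2)^{1/4}(\Ex b_j^{-2/3})^{3/4}\le2\cdot3^{3/4}\,t\sqrt{K\|W\|_F},
\]
and $2\cdot3^{3/4}<5$.
\end{proof}

In the main theorem, $M$ is the eigenproblem restricted to the right subspace, and $\widetilde M$ is a comparison problem that has $\lambda_1,\ldots,\lambda_s$ as exact eigenvalues. The dependence on $z$ need not be linear.

\begin{theorem}\label{thm:main}
Let $M,\widetilde M:\Omega\to\C^{n\times t}$ be holomorphic on a domain $\Omega$. Suppose that $M$ has rank $t$ at some point, and that $\prod_{i=1}^s(z-\lambda_i)$ divides every $t\times t$ minor of $\widetilde M$. Let $D_i\ni\lambda_i$ be admissible domains, let $\mu_i=\mu_{D_i,\lambda_i}$, and put
\[
F(z)=\big(M(z)-\widetilde M(z)\big)M(z)^+ .
\]
Let $L$ be the loss of $\det(R^*M)$ with respect to $\overline D_1,\ldots,\overline D_s$. If $R\in\C^{n\times t}$ is Gaussian, then
\begin{align}
\Ex L&\le\sum_{i=1}^s\int_{\partial D_i}\|F\|_F^2\,d\mu_i,\label{eq:main}\\
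\Ex L&\le\sum_{i=1}^s\int_{\partial D_i}\log\det(I+eFF^*)\,d\mu_i.\label{eq:mainlog}
\end{align}
If $R$ is of real type $K$, then
\begin{equation}\label{eq:mainreal}
\Ex L\le5t\sqrt K\sum_{i=1}^s\int_{\partial D_i}\|F\|_F^{1/2}\,d\mu_i .
\end{equation}
\end{theorem}

\begin{proof}
Let $P=R^*M$ and $\widetilde P=R^*\widetilde M$. Almost surely $\det P\not\equiv0$. On this event $L$ is a lower semicontinuous function of $R$ by Hurwitz's theorem, so it is measurable. By the Cauchy--Binet formula, $\prod_i(z-\lambda_i)$ divides $\det\widetilde P$. Hence Theorem \ref{thm:rouche} applies, and Tonelli's theorem gives $\Ex L\le\sum_i\int\Ex\hat h(z)\,d\mu_i(z)$.

At all but finitely many $z\in\partial D_i$ we can write $M(z)=QG$, with $Q$ orthonormal and $G$ nonsingular. Put $W=(M(z)-\widetilde M(z))G^{-1}$. Then $F(z)=WQ^*$, so $FF^*=WW^*$, and almost surely
\[
GZ(z)G^{-1}=(R^*Q)^{-1}R^*W .
\]
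The three inequalities now follow from Lemmas \ref{lem:gauss} and \ref{lem:real}, with $h(v)=(2\re v-1)_+$, $h(v)=\log^+(e|v|^2)$ and $h(v)=|v|^{1/2}$, respectively.
\end{proof}

\subsection{Generalized eigenvalue problems}
Throughout this subsection, $U\in\C^{n\times t}$ is a fixed orthonormal matrix, $X\in\C^{n\times s}$ is orthonormal with ${\rm span}\{X\}\subset{\rm span}\{U\}$, and $\Lambda\in\C^{s\times s}$ has eigenvalues $\lambda_1,\ldots,\lambda_s$. The algorithm does not need to know $X$ or $\Lambda$. We put
\[
E=AX-BX\Lambda,\qquad M(z)=(zB-A)U,\qquad\sigma(z)=\sigma_{\min}(M(z)),
\]
and $L$ always denotes a loss of $\det(R^*M)$.

Take $\widetilde M=M+EX^*U$. The matrix $C=U^*X$ is orthonormal, and $\widetilde M(z)C=BX(zI-\Lambda)$. Completing $C$ to a unitary matrix shows that $\det(zI-\Lambda)$ divides every $t\times t$ minor of $\widetilde M$. Where $\sigma(z)>0$,
\begin{equation}\label{eq:F}
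F(z)=-EX^*UM(z)^+,\qquad\|F(z)\|_F\le\frac{\|E\|_F}{\sigma(z)} .
\end{equation}
The set $\{z:\sigma(z)<r\}$ is the $r$-pseudospectrum of the rectangular pencil $M$ \cite{WT}. It is contained in the $r$-pseudospectrum $\{z:\sigma_{\min}(zB-A)<r\}$ of the full pencil. For $r>\|E\|_F$ it contains every $\lambda_i$, because $\widetilde M(\lambda_i)$ is rank deficient.

\begin{theorem}\label{thm:pseudo}
Let $r>\|E\|_F$, and let $K_i$ be the connected component of $\{z:\sigma(z)<r\}$ that contains $\lambda_i$. Assume that the $K_i$ are bounded, as is the case whenever $BU$ has full column rank. Then the loss with respect to $K_1,\ldots,K_s$ satisfies
\begin{equation}\label{eq:pseudo}
\Ex L\le s\,\frac{\|E\|_F^2}{r^2}
\end{equation}
if $R$ is Gaussian, and $\Ex L\le5st\sqrt{K\|E\|_F/r}$ if $R$ is of real type $K$.
\end{theorem}

\begin{proof}
If $BU$ has full column rank, then $\sigma(z)\to\infty$ as $z\to\infty$, so the components are indeed bounded. On $\partial K_i$ we have $\sigma=r$, and in particular $M$ has rank $t$ there. Let $\|E\|_F<r'<r$. The set $\{z\in K_i:\sigma(z)\le r'\}$ is compact and contains $\lambda_i$. Choose a domain $D_i$ that contains this set and is admissible in $K_i$. On $\partial D_i$ we have $\|F\|_F\le\|E\|_F/r'$ by (\ref{eq:F}). Since $\overline D_i\subset K_i$, the loss for the sets $K_i$ is at most the loss for the sets $\overline D_i$. Apply (\ref{eq:main}) or (\ref{eq:mainreal}) with $\Omega=\C$, and let $r'\to r$.
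\end{proof}

Thus, for Gaussian $R$, with probability at least $1-s\|E\|_F^2/r^2$ every component contains at least as many Ritz values as eigenvalues of $\Lambda$. If $t=s$, the two counts are then equal. If moreover $E=0$, letting $r\to0$ recovers the Gaussian case of Theorem \ref{thm:yin}.

When the spectrum is dense, a pseudospectral component can be large. The averaged form of Theorem \ref{thm:main} then gives more information.

\begin{theorem}\label{thm:gapfree}
Let $R$ be Gaussian, $E\ne0$ and $0<\delta<1$. In each of the following cases, with probability at least $1-\delta$ there are Ritz values $\theta_1,\ldots,\theta_s$, none repeated beyond its multiplicity, such that $|\theta_i-\lambda_i|\le\rho$ for all $i$.
\begin{itemize}
\item[{\rm(a)}] There are matrices $S,T\in\C^{n\times n}$ such that $TBS=I$ and $TAS$ is diagonal, and
\[
\rho=5\kappa\|E\|_F\sqrt{(s/\delta)\log(2n/\delta)},\qquad\kappa=\|S\|_2\|T\|_2 .
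\]
\item[{\rm(b)}] $A$ is Hermitian, $B$ is Hermitian positive definite, the $\lambda_i$ are real, and
\[
\rho=\|B^{-1}\|_2\|E\|_F\sqrt{17s/\delta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ be the loss for the closed disks of radius $\rho$ centered at the $\lambda_i$. It suffices to show that $\Ex L\le\delta$.

(a) Let $\alpha_1,\ldots,\alpha_n$ be the diagonal entries of $TAS$, and let ${\bf b}_j$ be the columns of $\|T\|_2EX^*S$. Then $\sum_j\|{\bf b}_j\|_2^2\le\kappa^2\|E\|_F^2$. Away from the $\alpha_j$ we have
\[
UM^+=(zB-A)^{-1}MM^+=S(zI-TAS)^{-1}TMM^+ .
\]
By (\ref{eq:F}), $FF^*\le\sum_j{\bf b}_j{\bf b}_j^*/|z-\alpha_j|^2$ in the semidefinite order. Hadamard's inequality gives
\[
\log\det(I+eFF^*)\le\sum_{j=1}^n\log\Big(1+\frac{x_j\rho^2}{|z-\alpha_j|^2}\Big),\qquad x_j=\frac{e\|{\bf b}_j\|_2^2}{\rho^2}.
\]
Apply (\ref{eq:mainlog}) to the disks of radius $\rho\sqrt u$ centered at the $\lambda_i$, whose loss is at least $L$, and average over $u\in(0,1)$. The circle means become area means over the disks of radius $\rho$. The area mean of the $j$th term is largest when $\alpha_j$ is the center. It then equals $g(x_j)$, where
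\[
g(x)=\int_0^1\log(1+x/u)\,du=\log(1+x)+x\log(1+1/x).
\]
Put $\ell=\log(2n/\delta)$ and $x=e\delta/(25s\ell)$, so that $\sum_jx_j\le x$. Since $g$ is increasing and concave,
\[
\Ex L\le sn\,g(x/n)\le sx\big(1+\log(1+n/x)\big).
\]
Finally, $ns\ell/\delta\le e^{3\ell}$ and $\ell\ge\log2$. Hence $1+\log(1+n/x)\le1+\log(1+25/e)+3\ell\le8\ell$, and $\Ex L\le8e\delta/25<\delta$.

(b) Taking the imaginary part of ${\bf x}^*(zB-A){\bf x}$ shows that $\sigma(z)\ge|\im z|/\|B^{-1}\|_2$. Let $D$ be the image of the strip $|\im\zeta|<\pi/12$ under $z=\tanh\zeta$. It is a lens in the unit disk, with corners at $\pm1$. On its boundary,
\[
|\im z|^{-2}=(2\cosh2x+\sqrt3)^2=2\cosh4x+4\sqrt3\cosh2x+5,\qquad x=\re\zeta .
\]
Under $\mu_{D,0}$, the variable $x$ has density $6/(\pi\cosh6x)$, so $\cosh kx$ has mean $1/\cos(k\pi/12)$ for $0\le k<6$. Therefore $\int|\im z|^{-2}d\mu_{D,0}=4+8+5=17$. Using (\ref{eq:main}) and (\ref{eq:F}) with $D_i=\lambda_i+\rho D$, we get $\Ex L\le17s\|B^{-1}\|_2^2\|E\|_F^2/\rho^2=\delta$.
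\end{proof}

\subsection{Convergence analysis}
The stopping test of Algorithm \ref{alg} involves the Ritz vectors. The least residual of a unit vector in ${\rm span}\{U\}$ at a point $\theta$ is $\sigma(\theta)$, attained by the refined Ritz vector of Jia \cite{Jia}. For a Gaussian left subspace, the ordinary Ritz vectors are nearly as good.

\begin{lemma}\label{lem:vectors}
Let $M(z)=(zB-A)U$ have rank $t$ at some point, let $R$ be Gaussian, and let $\beta>1$. With probability at least $1-t^2/\beta^2$, every $\theta\in\C$ and every unit vector ${\bf y}$ with $R^*M(\theta){\bf y}=0$ satisfy $\|M(\theta){\bf y}\|_2\le\beta\sigma(\theta)$.
\end{lemma}

\begin{proof}
The cases $t=1$ and $t=n$ are trivial. At each of the finitely many $z$ with $\sigma(z)=0$, almost surely $\ker R^*M(z)=\ker M(z)$. Let $\Omega$ be the set of the remaining $z$, and write $M(z)=QG$ there as before.

Consider the holomorphic map $\psi(z,[{\bf y}])=[M(z){\bf y}]$ from $\Omega\times\mathbb{P}^{t-1}$ to $\mathbb{P}^{n-1}$. The Ritz pairs are the points that $\psi$ maps into $\ker R^*$, which is a uniformly distributed subspace of codimension $t$. By the complex Crofton formula \cite{Howard}, the expected number of them in a Borel set $\mathcal S$ is a fixed multiple of the volume of $\mathcal S$ in the pulled-back Fubini--Study metric.

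For fixed $z$, write ${\bf y}=G^{-1}{\bf w}$ with $\|{\bf w}\|_2=1$. Then $\psi$ parametrizes the projective subspace $\{[Q{\bf w}]\}$. The component of $\partial\psi/\partial z$ normal to this subspace has length $\|N_z{\bf w}\|_2$, where $N_z=(I-QQ^*)BUG^{-1}$. So the expected number is
\begin{equation}\label{eq:crofton}
c\int_\Omega\int_{\|{\bf w}\|_2=1}{\bf 1}_{\mathcal S}(z,[G^{-1}{\bf w}])\,\|N_z{\bf w}\|_2^2\,d{\bf w}\,d{\rm area}(z),
\end{equation}
where $c$ is a constant and $d{\bf w}$ is the uniform measure. This is finite for compact $\mathcal S$, so almost surely each Ritz value in $\Omega$ has only one Ritz direction. Hence (\ref{eq:crofton}) is at most $t$ when $\mathcal S$ is the whole space.

Let $\mathcal S$ be the set of pairs that violate the stated inequality. For fixed $z$, choose coordinates in which the first unit vector is a left singular vector of $G$ for $\sigma(z)$. Then $\|G^{-1}{\bf w}\|_2\ge|w_1|/\sigma(z)$, so $|w_1|^2<\beta^{-2}$ on $\mathcal S$. By invariance under changes of phase of the coordinates, the law of $|w_1|^2$ under the normalized weight $\|N_z{\bf w}\|_2^2$ is a mixture of its laws under the weights $|w_j|^2$. These are ${\rm Beta}(2,t-1)$ for $j=1$ and ${\rm Beta}(1,t)$ for $j>1$. Both give $[0,\beta^{-2}]$ probability at most $t/\beta^2$. Thus the expected number of Ritz pairs in $\mathcal S$ is at most $t^2/\beta^2$.
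\end{proof}

Suppose that $R$ is Gaussian, $BU$ has full column rank and $E\ne0$. Take $r=\sqrt{s/\delta}\,\|E\|_F$ in Theorem \ref{thm:pseudo} and $\beta=t/\sqrt\delta$ in Lemma \ref{lem:vectors}. With probability at least $1-2\delta$, all $s$ eigenvalues of $\Lambda$ are then matched by Ritz pairs whose residuals are at most $t\sqrt s\,\|E\|_F/\delta$. No condition number enters this bound.

We now return to the notation of Section 2. Let $\lambda_1,\ldots,\lambda_s$ be the eigenvalues inside $\Gamma$, and let $d_i$ be the size of the largest Jordan block for $\lambda_i$.

\begin{theorem}\label{thm:conv}
Let $zB-A$ be regular, with no eigenvalue on $\Gamma$, and let $s\le t<n$. Order the eigenvalues of $\Phi$ so that $|\phi_1|\ge\cdots\ge|\phi_n|$, and assume that
\[
\phi_t\ne0,\qquad\gamma:=\frac{|\phi_{t+1}|}{\min_i|\tilde f(\lambda_i)|}<1 .
\]
Run Algorithm \ref{alg} without stopping, from a matrix $Y$ that has a density, with every $R$ Gaussian or every $R$ of real type $K$. Then, almost surely, for all large $k$ there are Ritz values $\theta_1^{(k)},\ldots,\theta_s^{(k)}$, none repeated beyond its multiplicity, such that
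\[
\limsup_{k\to\infty}|\theta_i^{(k)}-\lambda_i|^{1/k}\le\gamma^{1/d_i},\qquad i=1,\ldots,s .
\]
In the Gaussian case, their unit Ritz vectors satisfy
\[
\limsup_{k\to\infty}\|(A-\theta_i^{(k)}B){\bf x}_i^{(k)}\|_2^{1/k}\le\gamma .
\]
\end{theorem}

\begin{proof}
We begin with the usual subspace iteration argument. Let $\Pi$ be the spectral projector of $\Phi$ for the eigenvalues of modulus greater than $|\phi_{t+1}|$. Its rank is at most $t$, and $\Pi X_*=X_*$ by (\ref{eq:filter}). Almost surely, every $\Phi^kY$ has rank $t$ and $\Pi Y$ has the same range as $\Pi$. Fix such a $Y$. Then $YC=X_*+Y'$ for some $C$ and $Y'$ with $\Pi Y'=0$. By (\ref{eq:filter}), ${\rm span}\{U^{(k)}\}$ contains the columns of
\[
X_*+N_k,\qquad N_k=\Phi^kY'\tilde f(\Lambda_*)^{-k}.
\]
The spectral radius formula gives $\limsup\|N_k\|_F^{1/k}\le\gamma$.

For large $k$, take the polar decomposition $X_*+N_k=X_kG_k$, so that $G_k\to I$. The matrix $\Lambda_k=G_k\Lambda_*G_k^{-1}$ has the eigenvalues $\lambda_i$, and
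\[
E_k:=AX_k-BX_k\Lambda_k=(AN_k-BN_k\Lambda_*)G_k^{-1}.
\]
Thus $r_k=k^4\|E_k\|_F+e^{-k^2}$ satisfies $\limsup r_k^{1/k}\le\gamma$.

The resolvent has a pole of order $d_i$ at $\lambda_i$. So, for some $c>0$ independent of $k$ and all $z$ near $\lambda_i$,
\[
\sigma_{\min}\big((zB-A)U^{(k)}\big)\ge\sigma_{\min}(zB-A)\ge c|z-\lambda_i|^{d_i}.
\]
For large $k$, the component $K_i$ of Theorem \ref{thm:pseudo} at level $r_k$ therefore lies within distance $(r_k/c)^{1/d_i}$ of $\lambda_i$. That theorem gives $\Pr(L>0)=O(k^{-2})$ at step $k$, for both kinds of $R$. By the Borel--Cantelli lemma, almost surely $L=0$ for all large $k$. This proves the first claim. In the Gaussian case, Lemma \ref{lem:vectors} with $\beta=k$ and the Borel--Cantelli lemma bound the residuals by $kr_k$ for all large $k$.
\end{proof}

\section{Examples}
The examples in this section are solved exactly. The first shows that (\ref{eq:main}) and (\ref{eq:pseudo}) cannot be improved. The second shows that the left subspace of BFEAST admits no comparable bound.

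\subsection{Sharpness}
A Jordan block is the extreme case, because all its eigenvalues leave a neighbourhood together.

\begin{theorem}\label{thm:sharp}
Let $n>s=t\ge1$ and $0<p<1$. Fix any distribution of $R$ on the $n\times s$ matrices of rank $s$. Then there is a sequence of data $(A,B,U,X,\Lambda,r)$ satisfying the hypotheses of Theorem \ref{thm:pseudo}, with $B$ unitary, such that $\|E\|_F^2/r^2\to p$ and $\liminf\Ex L\ge sp$.
\end{theorem}

\begin{proof}
First let $R$ be Gaussian. Choose $a>0$ with $a^2/(1+a^2)=p$, and put $\epsilon=a\rho^s$, where $\rho\to0$. Let $B=I$ and $U=X=[{\bf e}_1,\ldots,{\bf e}_s]$, and let $\Lambda$ be the upper triangular nilpotent Jordan block. Choose $A$ with $AX=X\Lambda+\epsilon{\bf e}_{s+1}{\bf e}_1^*$. Then $\|E\|_F=\epsilon$ and, apart from zero rows,
\[
M(z)=\begin{bmatrix}zI-\Lambda\\-\epsilon{\bf e}_1^*\end{bmatrix}.
\]
This matrix has rank $s$ for every $z$, and its range is the kernel of the row vector $(\epsilon z^{s-1},\ldots,\epsilon z,\epsilon,z^s)$.

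The kernel of $R^*$ meets ${\rm span}\{{\bf e}_1,\ldots,{\bf e}_{s+1}\}$ in a uniformly distributed line, which we may take to be spanned by a Gaussian vector ${\bf w}$. The Ritz values are the $z$ for which ${\bf w}$ lies in the range of $M(z)$, that is, the roots of
\[
w_{s+1}z^s+\epsilon(w_1z^{s-1}+\cdots+w_s).
\]
After division by $\rho$, they tend to the roots of $w_{s+1}\zeta^s+aw_s$. The probability that all of them lie outside $|z|\le\rho$ therefore tends to $\Pr(a|w_s|>|w_{s+1}|)=p$.

On $|z|=\rho$ we have ${\bf e}_1^*(zI-\Lambda)^{-1}=(z^{-1},\ldots,z^{-s})$, and hence
\[
\min_{y_1=1}\|M(z){\bf y}\|_2^2=\epsilon^2+\Big(\sum_{j=1}^s\rho^{-2j}\Big)^{-1}=(1+o(1))\,\epsilon^2/p .
\]
If $\|M(z){\bf y}\|_2/\|{\bf y}\|_2\to0$, then $|y_1|/\|{\bf y}\|_2\to1$. It follows that $r=\min_{|z|=\rho}\sigma(z)$ satisfies $\epsilon^2/r^2\to p$. The component of $\{\sigma<r\}$ that contains $0$ lies in $|z|<\rho$. Hence $\liminf\Ex L\ge sp$.

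Now let $R$ have the given distribution. Replace $(A,B)$ by $(VA,VB)$, where $V$ is an independent Haar distributed unitary matrix. This leaves $\sigma$ and $\|E\|_F$ unchanged, and it replaces $R$ by $V^*R$ in the projected problem. The loss depends only on the span of $V^*R$, which is distributed as the span of a Gaussian matrix. So the average of $\Ex L$ over $V$ equals the Gaussian value, and some fixed $V$ gives at least this value.
\end{proof}

Since (\ref{eq:pseudo}) was derived from (\ref{eq:main}), the constant $1$ in (\ref{eq:main}) is also best possible. Some hypothesis on the distribution is needed for (\ref{eq:mainreal}) as well. If $R$ has independent random signs as entries, $B=I$, and $U=[{\bf e}_1,{\bf e}_2]$ spans an invariant subspace of $A$, then the projected pencil is singular with probability $1/2$.

\subsection{Comparison with BFEAST}
The following is a normal variant of \cite[Example 2]{Shao}. Let $t\ge2$, and let ${\bf e},{\bf f}_0,\ldots,{\bf f}_{t-1}$ be an orthonormal basis of $\C^{t+1}$. Put $B=I$, $A{\bf e}=0$ and $A{\bf f}_j={\bf f}_{j+1}$, with indices modulo $t$. The eigenvalue $0$ is simple and lies at distance $1$ from the others. Take
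\[
U=\big[\sqrt{1-\epsilon^2}\,{\bf e}+\epsilon{\bf f}_0,\ {\bf f}_1,\ldots,{\bf f}_{t-1}\big].
\]
Let $X$ be the first column of $U$ and let $\Lambda=0$, so that $\|E\|_F=\epsilon$.

Since $B=I$, the BFEAST extraction returns the eigenvalues of $U^*AU$. The characteristic polynomial of this matrix is $z^t-\epsilon^2$. For $\epsilon=10^{-12}$ and $t=200$, every Ritz value has modulus greater than $0.75$.

On the other hand, $\sigma(z)\ge|z|$ for $|z|\le1/2$. By (\ref{eq:main}), a Gaussian left subspace gives a Ritz value of modulus at most $10^{-11}$ with probability at least $0.99$, for every $t$. This is a worst-case comparison of the two extractions. On the test problems of \cite{Yin}, BFEAST was the more accurate method.

\section{Conclusions}
We have extended the exact recovery theorem for RFEAST to inexact right subspaces of any dimension, with multiplicities taken into account. For a complex Gaussian left subspace and bounded pseudospectral components, the expected fraction of target eigenvalues lost at level $r$ is at most $\|E\|_F^2/r^2$, and no problem-independent distribution satisfies a better bound. The underlying Rouch\'e inequality is deterministic, so it applies to any left subspace for which a pointwise estimate is available.

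Several matters are not settled here. The theorems bound the number of lost eigenvalues, but for $t>s$ they do not exclude additional Ritz values in the same components. We do not know whether $\|E\|_F$ can be replaced by $\|E\|_2$ in (\ref{eq:pseudo}), or whether the logarithm in Theorem \ref{thm:gapfree}(a) and the factor $t$ in (\ref{eq:mainreal}) can be removed.

\end{document}
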